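\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{A sharp condition on the control set for\\ superlinear diffusion equations in $\mathbb R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semilinear diffusion equations in $\R^N$ with Lipschitz, uniformly elliptic coefficients, bounded square integrable data, and bounded controls acting on a thick set $\omega$. The nonlinearity is locally Lipschitz, and linear up to a higher power at the origin. For $1<p<\infty$, we prove that all such equations of growth $O(|y|^p)$ are globally null controllable in arbitrary time if and only if no nonzero function in $W^{2,p/(p-1)}(\R^N)$ vanishes almost everywhere on $\omega$. When the growth is unrestricted, the same criterion holds with the space $H^1(\R^N)$. For constant coefficients and the nonlinearity $|y|^p$, we also determine, up to factors independent of $\omega$, the largest amplitude below which all data can be steered to zero in finite time.
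\end{abstract}

\section{Introduction}
Fix a dimension $N\geq1$ and a measurable set $\omega\subset\R^N$. This paper deals with the controlled semilinear diffusion equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t y-\operatorname{div}(A(x)\nabla y)=g(y)+f&\text{in }\R^N\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\R^N,
\end{cases}
\end{equation}
where $f$ acts only on $\omega$. The matrix $A=(a_{jk})$ is symmetric, and there are $\lambda\geq1$ and $\kappa\geq0$ with
\[
\lambda^{-1}|\xi|^2\leq A(x)\xi\cdot\xi\leq\lambda|\xi|^2,\qquad
|a_{jk}(x)-a_{jk}(x')|\leq\kappa|x-x'|\qquad(x,x',\xi\in\R^N).
\]
For constant coefficients we take $\kappa=0$. The nonlinearity $g:\R\to\R$ is always \emph{admissible}: it is locally Lipschitz and, for some $\alpha\in\R$ and $\nu\in(0,1]$,
\begin{equation}\label{adm}
g(s)=\alpha s+O(|s|^{1+\nu})\quad\text{as }s\to0.
\end{equation}
This covers every $C^2$ function vanishing at $0$, as well as $|s|^p$ and $\pm|s|^{p-1}s$ for $p>1$.

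All functions are real valued. The data lie in $X=L^2(\R^N)\cap L^\infty(\R^N)$, with norm $\|\cdot\|_X=\|\cdot\|_2+\|\cdot\|_\infty$. A \emph{control} is a measurable function $f$ that vanishes outside $\omega\times(0,T)$ and for which $\|f(t)\|_X$ is essentially bounded. A \emph{solution on $[0,T]$} is a weak solution
\[
y\in C([0,T];L^2(\R^N))\cap L^2(0,T;H^1(\R^N))\cap L^\infty(\R^N\times(0,T)).
\]
It is unique, satisfies Duhamel's formula, and can be continued as long as it stays bounded. A control \emph{steers $y_0$ to zero in time $T$} if the solution exists on $[0,T]$ and $y(T)=0$. Equation \eqref{eq} is \emph{globally null controllable} in time $T$ if every $y_0\in X$ admits such a control. It is \emph{approximately controllable} in time $T$ if, for every $y_0\in X$, the attainable states $y(T)$ are dense in $L^2(\R^N)$.

The linear case $g=0$ is well understood. On bounded domains, null controllability from any open set is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. In $\R^N$, the heat equation is null controllable exactly when $\omega$ is \emph{thick}, which means that $\inf_x|\omega\cap B_R(x)|>0$ for some $R>0$; see \cite{EV,WWZZ}. Thickness remains sufficient for Lipschitz coefficients \cite{BM,DYZ,LBM}, with a cost of the form $Ce^{C/T}$. The dependence of the cost on the geometry is studied in \cite{NTTV}. Duan and Zhang \cite{DZ} considered the sets
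\begin{equation}\label{DZset}
\omega^\sigma=\bigcup_{k\in\Z^N}B_r\Big(\frac{2r+\sigma}{\sqrt N}\,k\Big),\qquad 0<\sigma<r/2,
\end{equation}
which have infinitely many holes of size comparable to $\sigma$. They showed that, for any $\varepsilon>0$, the cost is at most $Ce^{\varepsilon/T}$ for a suitable $\sigma$.

For superlinear equations, global results are classically derived from precise linear cost estimates. On bounded domains, Fern\'andez-Cara and Zuazua \cite{FCZ} treated the growth $o(|s|\log^{3/2}|s|)$. The nonlinearities $Ks\log^\beta(2+|s|)$ have recently been handled for $\beta<2$ by Le Balc'h \cite{LB}, and for $\beta=2$ by Chorfi, Et-Tahri and Maniar \cite{CEM}. Faster growth meets two obstructions. For some source terms no control can prevent blow-up \cite{FCZ,FI}. For strong absorption, approximate controllability and small-time global null controllability fail \cite{AT,CEM,Henry}. These negative results are proved by working in a ball that does not meet $\omega$.

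When $\omega=\R^N$, the control can cancel any nonlinearity. The theorem of \cite{DZ} says that a set with small holes comes close to this trivial case as far as the linear exponent is concerned. It leads to two nonlinear questions which, to our knowledge, have not been answered. Which sets are as good as the whole space for a given growth of $g$? How large are the data that a given set can control? Our aim is to answer both in terms of one number attached to the holes.

We need some notation. We write $\|\cdot\|_\ell$ for the norm of $L^\ell(\R^N)$, $\one_E$ for the indicator of $E$, and $B_R(x)$ for the open ball of center $x$ and radius $R$. Throughout, $1<p<\infty$ and $q=p/(p-1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $N,p,\lambda$, and $a\asymp b$ means $cb\leq a\leq Cb$. Define
\begin{equation}\label{Lambda}
\Lambda_p(\omega)=\inf\Big\{\frac{\|\Delta\varphi\|_q}{\|\varphi\|_q}:\ \varphi\in W^{2,q}(\R^N)\setminus\{0\},\ \varphi=0\text{ a.e. in }\omega\Big\},
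\end{equation}
with $\inf\emptyset=+\infty$. For instance, if the complement of $\omega$ is a bounded smooth domain, then $\Lambda_2(\omega)^2$ is its first clamped plate eigenvalue. Let $\rho_p(\omega)$ be the supremum of all $M\geq0$ such that, for $g(s)=|s|^p$, every $y_0\in X$ with $\|y_0\|_\infty\leq M$ can be steered to zero in some finite time.

Our first theorem compares these two numbers.

\begin{Theorem}\label{thm1}
There are constants $c,C>0$, depending only on $N,p,\lambda$, such that the following holds for every thick set $\omega$.
\begin{itemize}
\item[(i)] If $|g(s)|\leq|s|^p$ for all $s$, then every $y_0\in X$ with $\|y_0\|_\infty^{p-1}\leq c\Lambda_p(\omega)$ can be steered to zero in finite time.
\item[(ii)] If $g(s)=|s|^p$ and $M^{p-1}>C(\Lambda_p(\omega)+\kappa^2)$, then there is a ball $B$ such that no control steers $y_0=M\one_B$ to zero, and no control produces a solution on $[0,CM^{1-p}]$ from this datum.
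\end{itemize}
In particular,
\[
c\,\Lambda_p(\omega)\leq\rho_p(\omega)^{p-1}\leq C\big(\Lambda_p(\omega)+\kappa^2\big).
\]
\end{Theorem}

The two bounds match when $A$ is constant, and also when $\Lambda_p(\omega)\geq\kappa^2$. The limiting case $\Lambda_p(\omega)=+\infty$ gives a criterion for global controllability that does not involve $A$.

\begin{Theorem}\label{thm2}
For a thick set $\omega$, the following statements are equivalent.
\begin{itemize}
\item[(a)] No nonzero function in $W^{2,q}(\R^N)$ vanishes a.e.\ in $\omega$.
\item[(b)] For every admissible $g$ with $g(s)=O(|s|^p)$ as $|s|\to\infty$, equation \eqref{eq} is globally null controllable and approximately controllable in every time $T>0$.
\item[(c)] For $g(s)=|s|^p$, there is $T>0$ such that every $y_0\in X$ admits a control for which the solution exists on $[0,T]$.
\item[(d)] For $g(s)=-|s|^{p-1}s$, equation \eqref{eq} is globally null controllable in every time $T>0$.
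\item[(e)] For $g(s)=-|s|^{p-1}s$, equation \eqref{eq} is approximately controllable in some time $T>0$.
\end{itemize}
\end{Theorem}

Thus the blow-up obstruction and the absorption obstruction occur for the same thick sets, and in their absence there is no other obstruction. For unrestricted growth the relevant condition is
\begin{equation}\label{H}
\text{no nonzero function in $H^1(\R^N)$ vanishes a.e.\ in $\omega$.}
\end{equation}

\begin{Theorem}\label{thm3}
Let $\omega$ be thick. If \eqref{H} holds, then \eqref{eq} is globally null controllable and approximately controllable for every admissible $g$ and every $T>0$. If \eqref{H} fails, then there is a smooth admissible $g$, depending on $\omega$ and $A$, with the following property: for every $T>0$, some $y_0\in X$ admits no control for which the solution exists on $[0,T]$.
\end{Theorem}

\begin{Remark}
The control time in Theorem \ref{thm1}(i) depends on $y_0$, $g$, $A$ and $\omega$; it is not estimated in terms of $\Lambda_p(\omega)$. We have not determined whether $\kappa^2$ can be removed in Theorem \ref{thm1}(ii). For the odd source $g(s)=|s|^{p-1}s$, only the positive statements are claimed.
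\end{Remark}

The number $\Lambda_p(\omega)$ can be estimated in many cases. Let $L(\omega)$ be the supremum of the radii of the balls $B$ with $|B\cap\omega|=0$, with $L(\omega)=0$ if there is no such ball. For $0<r<1/16$, put
\[
\omega_r=\bigcup_{k\in\Z^N}B_r(k),\qquad
m_p(r)=\begin{cases}
1&\text{if }p(N-2)<N,\\
|\log r|^{1/p}&\text{if }p(N-2)=N,\\
r^{2-N+N/p}&\text{if }p(N-2)>N.
\end{cases}
\]

\begin{Corollary}\label{cor}
\begin{itemize}
\item[(i)] If $p(N-2)<N$ and $\omega$ is thick, then $\Lambda_p(\omega)\asymp L(\omega)^{-2}$. In this range, the statements of Theorem \ref{thm2} hold if and only if $\omega$ meets every ball in a set of positive measure.
\item[(ii)] For the sets \eqref{DZset} with $\kappa\sigma\leq1$, we have $\rho_p(\omega^\sigma)\asymp\sigma^{-2/(p-1)}$.
\item[(iii)] If $A$ is constant, then $\rho_p(\omega_r)\asymp m_p(r)^{-1/(p-1)}$.
\item[(iv)] There are periodic open sets of arbitrarily small density that satisfy \eqref{H}.
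\item[(v)] If $N\geq3$ and $N/(N-2)\leq p_*<\infty$, there is a dense periodic open set for which the statements of Theorem \ref{thm2} hold exactly when $p<p_*$.
\end{itemize}
\end{Corollary}

By (iii), when $p(N-2)<N$ the size of the controllable data stays bounded below as the control balls shrink to points, although the linear cost diverges. Accordingly, our proofs use the linear cost only at the very end, when the state is already small. Before that, the control corrects the mean of the state on each cube of a grid, by injecting mass through $\omega$ with a capacitary density. The state may become very large near $\omega$. The main point is that the resulting potential $|y|^{p-1}$ is still a small perturbation of the diffusion.

Several ideas are borrowed. The link between the power $p$ and $W^{2,q}$ is known from the theory of removable singularities and measure data \cite{AP,BP1,BP2}. The truncation inequality of Maz'ya and the boundedness principle for nonlinear potentials are classical; see \cite{AH}, where conditions such as (a) are studied under the name of sets of uniqueness. Our use of a three-point kernel inequality follows Kalton and Verbitsky \cite{KV}, and Lemma \ref{lem-cap} is in the spirit of Maz'ya and Shubin \cite{MS}. Control through local averages appears in \cite{AzT}. The obstructions are proved by the test function method of Kaplan \cite{Kaplan} and Baras and Pierre \cite{BP2}.

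Section \ref{sec2} collects the auxiliary lemmas. Theorem \ref{thm1} is proved in Section \ref{sec3}, Theorems \ref{thm2} and \ref{thm3} in Section \ref{sec4}, and Corollary \ref{cor} in Section \ref{sec5}.

\section{Auxiliary lemmas}\label{sec2}
Let $\mathcal A=-\operatorname{div}(A\nabla\cdot)$ and $S(t)=e^{-t\mathcal A}$. This semigroup is contractive on every $L^\ell(\R^N)$. By the Gaussian bound of Aronson \cite{Aronson} and the H\"older estimate of Nash \cite{Nash}, its kernel satisfies
\begin{align}
0\leq P_t(x,z)&\leq Ct^{-N/2}e^{-c|x-z|^2/t}&&(t>0),\label{gauss}\\
|P_{t-s}(x,z')-P_t(x,z)|&\leq Ct^{-\beta-N/2}e^{-c|x-z|^2/t}&&(t\geq2,\ 0\leq s\leq1,\ |z-z'|\leq\sqrt N),\label{nash}
\end{align}
where $C,c,\beta>0$ depend only on $N$ and $\lambda$.

It is convenient to dominate $P_t$ by a doubling kernel. For $(x,t)\in\R^{N+1}$, set
\[
[x,t]=|x|+|t|^{1/2},\qquad \Pi(x,t)=[x,t]^{-N}(1+[x,t])^{-3},\qquad \Gamma(x)=\int_\R\Pi(x,t)\,dt.
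\]
Then $\Pi\in L^1(\R^{N+1})$ and $\Gamma\in L^1(\R^N)$, and \eqref{gauss} gives
\begin{equation}\label{dom}
P_t(x,z)\leq C(\tau,N,\lambda)\,\Pi(x-z,t)\qquad(0<t\leq\tau).
\end{equation}
Let $G>0$ be the kernel of $(1-\Delta)^{-1}$. Near the origin, both $G$ and $\Gamma$ are comparable to $1$, $\log(1/|x|)$ or $|x|^{2-N}$, according as $N=1$, $N=2$ or $N\geq3$. From this and the definition of $\Gamma$,
\begin{gather}
\Gamma(x)\leq CG(x)\quad(|x|\leq1),\qquad \Gamma(x)\leq C|x|^{-N-1}\quad(|x|\geq1),\label{Gsize}\\
\Gamma(x)\leq3^{N+3}\,\Gamma(x')\quad\text{whenever }|x'|\leq3|x|.\label{doubling}
\end{gather}
Since $[\,\cdot\,]$ obeys the triangle inequality, we have $\min\{\Pi(a),\Pi(a')\}\leq2^{N+3}\Pi(a+a')$ for $a,a'\in\R^{N+1}$. Hence
\[
\Pi(a)\Pi(a')\leq2^{N+3}\,\Pi(a+a')\big(\Pi(a)+\Pi(a')\big).
\]
By Tonelli's theorem, for every bounded $W=W(x)\geq0$ and every positive Radon measure $\mu$ on $\R^{N+1}$,
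\begin{equation}\label{3G}
\Pi*\big(W\,(\Pi*\mu)\big)\leq2^{N+4}\,\|\Gamma*W\|_\infty\;\Pi*\mu.
\end{equation}

The first lemma is Maz'ya's inequality (see \cite[Section 3.3]{AH}); its short proof is included. The quotient $|\nabla\varphi|^2/\varphi$ is read as $0$ on $\{\varphi=0\}$, where $\nabla\varphi=0$ a.e.

\begin{Lemma}\label{lem-mazya}
If $0\leq\varphi\in W^{2,q}(\R^N)$, then $\big\||\nabla\varphi|^2/\varphi\big\|_q+\|\nabla^2\varphi\|_q\leq C\|\Delta\varphi\|_q$.
\end{Lemma}

\begin{proof}
The bound for $\nabla^2\varphi$ is the Calder\'on--Zygmund inequality. For $0\leq\varphi\in C_c^\infty$ and $\epsilon>0$, integration by parts and H\"older's inequality give
\[
I:=\int\frac{|\partial_j\varphi|^{2q}}{(\varphi+\epsilon)^{q}}
=\frac{2q-1}{q-1}\int\frac{|\partial_j\varphi|^{2q-2}}{(\varphi+\epsilon)^{q-1}}\,\partial_j^2\varphi
\leq CI^{1/p}\|\partial_j^2\varphi\|_q.
\]
So $I\leq C\|\partial_j^2\varphi\|_q^q$. The general case follows by approximation and Fatou's lemma.
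\end{proof}

Let $\Lambda_p^+(\omega)$ be the infimum in \eqref{Lambda} restricted to $\varphi\geq0$. For $R>0$,
\begin{equation}\label{scaling}
\Lambda_p(R^{-1}\omega)=R^2\Lambda_p(\omega),\qquad \Lambda_p^+(R^{-1}\omega)=R^2\Lambda_p^+(\omega).
\end{equation}
For $k\in\Z^N$, put $Q_k=k+[-\frac12,\frac12)^N$ and $Q_k^*=k+[-\frac32,\frac32)^N$. A \emph{density on $E$} is a bounded measurable function $b\geq0$ that vanishes outside $E$ and has integral $1$. The next lemma relates $\Lambda_p(\omega)$ to the norms $\|G*b\|_p$, which are the dual expression of the Bessel capacity associated with $W^{2,q}$.

\begin{Lemma}\label{lem-cap}
There are $\varepsilon_0,C_0>0$, depending only on $N$ and $p$, such that the following holds.
\begin{itemize}
\item[(i)] If $v\geq0$, $\|v\|_{W^{2,q}}\leq\varepsilon_0$, and $v\geq1$ a.e.\ in $\omega\cap Q_k$ for some $k$, then $\Lambda_p^+(\omega)<C_0$.
\item[(ii)] If $\Lambda_p^+(\omega)\geq C_0$, then each $\omega\cap Q_k$ carries a density $b$ with $\|G*b\|_p\leq C$.
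\item[(iii)] If $m\geq1$ and each $\omega\cap Q_k$ carries a density $b_k$ with $\|G*b_k\|_p\leq m$, then $\Lambda_p(\omega)\geq c/m$.
\item[(iv)] $\Lambda_p(\omega)\leq\Lambda_p^+(\omega)\leq C\Lambda_p(\omega)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Take $H\in C^\infty(\R;[0,1])$ with $H=1$ on $(-\infty,\frac12]$ and $H=0$ on $[1,\infty)$. Take a smooth $\chi\geq0$, supported in the interior of $Q_k$ and equal to $1$ on the concentric cube of side $\frac12$. The function $\varphi=\chi H(v)$ is nonnegative and vanishes a.e.\ in $\omega$. Since
\[
|\nabla^2H(v)|\leq C\big(|\nabla^2v|+|\nabla v|^2/v\big),
\]
Lemma \ref{lem-mazya} gives $\|\varphi\|_{W^{2,q}}\leq C$ when $\varepsilon_0\leq1$. Choose $\varepsilon_0$ with $(2\varepsilon_0)^q\leq2^{-N-1}$. Then $|\{v>\frac12\}|\leq2^{-N-1}$, so $\|\varphi\|_q^q\geq2^{-N-1}$. This proves (i).

(ii) Let $m_0>0$, and suppose that no density $b$ on $\omega\cap Q_k$ satisfies $\|G*b\|_p<m_0$. If $|\omega\cap Q_k|=0$, then (i) with $v=0$ is a contradiction. Otherwise, the Hahn--Banach theorem separates the convex set of all $G*b$ from the open ball of radius $m_0$ in $L^p$. We obtain $F$ with $\|F\|_q=1/m_0$ and $\int F\,(G*b)\geq1$ for all $b$. The function $v=G*|F|$ then satisfies $\int vb\geq1$ for all $b$, so $v\geq1$ a.e.\ in $\omega\cap Q_k$. As $\|v\|_{W^{2,q}}\leq C/m_0$, this contradicts (i) if $m_0=m_0(N,p)$ is large.

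(iii) Let $\varrho\geq0$ be smooth, radial, supported in $B_1(0)$ and of integral $1$. With $E$ the fundamental solution of $\Delta$, put $\Psi=E-E*\varrho$. By the mean value property, $\Psi$ vanishes outside $B_1(0)$. Moreover $|\Psi|\leq CG$, and $\varphi=\varrho*\varphi+\Psi*\Delta\varphi$ for $\varphi\in W^{2,q}$. If $\varphi=0$ a.e.\ in $\omega$, integration against $b_k$ yields
\[
\Big|\int(\varrho*b_k)\varphi\Big|=\Big|\int(\Psi*b_k)\Delta\varphi\Big|\leq Cm\|\Delta\varphi\|_{L^q(Q_k^*)}.
\]
Here $\varrho*b_k$ is a density on $Q_k^*$ bounded by $\|\varrho\|_\infty$. Poincar\'e's inequality therefore gives
\[
\|\varphi\|_{L^q(Q_k^*)}\leq C\|\nabla\varphi\|_{L^q(Q_k^*)}+Cm\|\Delta\varphi\|_{L^q(Q_k^*)}.
\]
Sum the $q$-th powers over $k$, and use $\|\nabla\varphi\|_q\leq\epsilon\|\varphi\|_q+C\epsilon^{-1}\|\Delta\varphi\|_q$ with $\epsilon$ small. The result is $\|\varphi\|_q\leq Cm\|\Delta\varphi\|_q$.

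(iv) The first inequality is obvious. By (ii), (iii) and \eqref{scaling}, the condition $R^2\Lambda_p^+(\omega)\geq C_0$ implies $R^2\Lambda_p(\omega)\geq c$. Since $R>0$ is arbitrary, the second inequality follows.
\end{proof}

For the nonlinear problem, the integral bound in (ii) has to be improved to a pointwise one.

\begin{Lemma}\label{lem-dens}
Assume that $\Lambda_p(\omega)\geq C_0$. Then there are densities $b_k$ on $\omega\cap Q_k$ such that, for every finite set $\mathcal F\subset\Z^N$, the bounded function
\begin{equation}\label{Z}
Z=1+\sum_{k\in\mathcal F}\Gamma*b_k
\end{equation}
satisfies $\|\Gamma*Z^{p-1}\|_\infty\leq C(N,p)$. If instead \eqref{H} is assumed, the densities can be chosen so that $\|Z\|_\infty\leq C(N)$ for every $\mathcal F$.
\end{Lemma}

\begin{proof}
Fix $k$. Lemma \ref{lem-cap}(ii) and \eqref{Gsize} give a density $b$ on $\omega\cap Q_k$ with $\|\Gamma*b\|_p^p\leq C'$, where $C'=C'(N,p)$. The function $V_b=\Gamma*(\Gamma*b)^{p-1}$ is continuous, and $\int V_b\,b=\|\Gamma*b\|_p^p$. Hence the closed set $E=\{V_b\leq2C'\}$ satisfies $\int_Eb\geq\frac12$. Put $b_k=\one_Eb/\int_Eb$. Then $b_k\leq2b$, so $V_{b_k}\leq2^pC'$ on $E$.

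Let $x\notin E$, let $x_0$ be a nearest point of $E$, and put $d=|x-x_0|$. If $|z-x|\geq d/2$, then $|z-x_0|\leq3|z-x|$, and \eqref{doubling} gives $\Gamma(x-z)\leq C\Gamma(x_0-z)$. If $|h|<d/2$ and $z\in E$, then $|x_0+h-z|\leq3|x+h-z|$, and therefore
\begin{equation}\label{shift}
(\Gamma*b_k)(x+h)\leq C(\Gamma*b_k)(x_0+h).
\end{equation}
Splitting the integral that defines $V_{b_k}(x)$ at distance $d/2$ from $x$, we get $V_{b_k}(x)\leq CV_{b_k}(x_0)$. Thus $V_{b_k}\leq C$ on all of $\R^N$.

Outside $Q_k^*$ we have $(\Gamma*b_k)(x)\leq C(1+|x-k|)^{-N-1}$, by \eqref{Gsize}. Consequently
\begin{equation}\label{Zloc}
Z\leq C+\sum_k\one_{Q_k^*}\,(\Gamma*b_k).
\end{equation}
At each point at most $3^N$ terms are nonzero. So $Z^{p-1}\leq C+C\sum_kw_k$, where $w_k=\one_{Q_k^*}(\Gamma*b_k)^{p-1}$. Now $\Gamma*w_k\leq V_{b_k}\leq C$, and evaluating at $x=k$ shows that $\int w_k\leq C$. These two bounds and \eqref{Gsize} give $(\Gamma*w_k)(x)\leq C(1+|x-k|)^{-N-1}$. Summing over $k$ proves the first assertion.

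Now assume \eqref{H}. Note that $\langle v,G*b\rangle_{H^1}=\int vb$. Suppose that no density on $\omega\cap Q_k$ satisfies $\|G*b\|_{H^1}<2$. Separation in $H^1$ then gives $v$ with $\|v\|_{H^1}\leq\frac12$ and $v\geq1$ a.e.\ in $\omega\cap Q_k$; we take $v=0$ if this set is null. Since $v<1$ on a subset of $Q_k$ of positive measure, the function $\chi(1-v)_+$ contradicts \eqref{H} for a suitable smooth $\chi$ supported in $Q_k$. So some density $b$ has $\int b\,(G*b)<4$, and hence $\int b\,(\Gamma*b)\leq C'$. Define $E$ and $b_k$ as before, with $\Gamma*b$ in place of $V_b$. Then $\Gamma*b_k\leq4C'$ on $E$, and \eqref{shift} with $h=0$ gives $\Gamma*b_k\leq C$ everywhere. We conclude by \eqref{Zloc}.
\end{proof}

The last lemma is the only place where thickness is used. Let $E_\mu$ be the spectral projector of $\mathcal A$ on $[0,\mu^2]$. For a thick set $\omega$ there is $C=C(A,\omega)$ such that
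\begin{equation}\label{spectral}
\|E_\mu v\|_2\leq e^{C\mu}\|E_\mu v\|_{L^2(\omega)}\qquad(\mu\geq1,\ v\in L^2(\R^N));
\end{equation}
see \cite[Theorem 1]{BM} or \cite[Theorem 2.7]{LBM}. We combine \eqref{spectral} with a standard time iteration, as in \cite{LR,LTT}.

\begin{Lemma}\label{lem-local}
Let $\omega$ be thick, $g$ admissible and $T>0$. There is $\eta>0$ such that every $y_0\in X$ with $\|y_0\|_X\leq\eta$ can be steered to zero in time $T$.
\end{Lemma}

\begin{proof}
In this proof the constants depend on $A$, $\omega$ and $g$. Let $\mu\geq1$, $1/\mu\leq t\leq1$ and $\|y_0\|_X\leq\epsilon$. By \eqref{spectral}, the operator $\mathcal B=E_\mu\one_\omega E_\mu$ is invertible on the range of $E_\mu$, with $\|\mathcal B^{-1}\|\leq e^{C\mu}$. Each $w$ in this range equals $S(\mu^{-2})w'$ with $\|w'\|_2\leq e\|w\|_2$, so \eqref{gauss} gives $\|w\|_\infty\leq C\mu^{N/2}\|w\|_2$. With $\alpha$ as in \eqref{adm}, define a control on $(0,2t)$ by
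\[
f(s)=-t^{-1}e^{\alpha s}\,\one_{(0,t)}(s)\,\one_\omega\mathcal B^{-1}S(s)E_\mu y_0.
\]
Then $\|f(s)\|_X\leq e^{C\mu}\epsilon$. The solution of $\partial_su+\mathcal Au=\alpha u+f$, $u(0)=y_0$, satisfies $E_\mu u(t)=0$. Hence
\[
\|u(2t)\|_X\leq Ct^{-N/4}\|u(3t/2)\|_2\leq e^{C\mu}e^{-\mu^2t/2}\epsilon.
\]
Let $y$ solve \eqref{eq} with the same control. As long as $|y|\leq2$, Gronwall's lemma gives $\|y(s)\|_X\leq e^{C\mu}\epsilon$, and \eqref{adm} gives $\|y(s)-u(s)\|_X\leq e^{C\mu}\epsilon^{1+\nu}$. So there is $C_1\geq1$ with the following property. If $e^{C_1\mu}\epsilon\leq1$, then $y$ exists on $[0,2t]$ and
\begin{equation}\label{localstep}
\sup_{s}\big(\|f(s)\|_X+\|y(s)\|_X\big)\leq e^{C_1\mu}\epsilon,\qquad
\|y(2t)\|_X\leq e^{C_1\mu}\big(e^{-\mu^2t/2}\epsilon+\epsilon^{1+\nu}\big).
\end{equation}

Put $d_n=(1+\nu/2)^nd_0$, $\mu_n=\nu d_n/(4C_1)$ and $t_n=8C_1/\mu_n$. Choose $d_0$ so large that $t_0\leq1$, $e^{\nu d_0/4}\geq2$ and $T_*:=2\sum_nt_n\leq T$. Since $\mu_n^2t_n/2=\nu d_n$, the step \eqref{localstep} with parameters $(\mu_n,t_n)$ takes a state of norm at most $e^{-d_n}$ to a state of norm at most
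\[
2e^{\nu d_n/4}e^{-(1+\nu)d_n}\leq e^{-d_{n+1}}.
\]
During this step the control and the state are bounded in $X$ by $e^{-3d_n/4}$. Take $\eta=e^{-d_0}$ and perform these steps in succession. The state reaches zero at time $T_*$, and we set $f=0$ afterwards.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec3}
The positive part rests on the following lemma. It describes one control step at the length scale $R$. Its constants do not depend on the measure of $\omega$ or on the size of the control.

\begin{Lemma}\label{lem-step}
Let $\varepsilon\in(0,1)$, let $M>0$, and let $g$ be admissible. There are $\tau=\tau(\varepsilon,N,\lambda)\geq2$, $\delta=\delta(\varepsilon,N,p,\lambda)>0$ and $R_0=R_0(\varepsilon,N,\lambda,g,M)>0$ with the following property. Suppose that $R>0$ and that one of these conditions holds:
\begin{itemize}
\item[(A)] $|g(s)|\leq K_1|s|+K_2|s|^p$ with $K_1,K_2\geq0$, $\;R^2(K_1+K_2M^{p-1})\leq\delta$, and $R^2\Lambda_p(\omega)\geq C_0$;
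\item[(B)] $\omega$ satisfies \eqref{H}, and $R\leq R_0$.
\end{itemize}
Then, for all $y_0,y_1\in X$ with $\|y_0\|_\infty+\|y_1\|_\infty\leq M$, there is a control such that the solution of \eqref{eq} exists on $[0,\tau R^2]$ and
\begin{equation}\label{step}
\|y(\tau R^2)-S(\tau R^2)y_1\|_\ell\leq\varepsilon\big(\|y_0\|_\ell+\|y_1\|_\ell\big)\qquad\text{for }\ell=2\text{ and }\ell=\infty.
\end{equation}
\end{Lemma}

\begin{proof}
Replace $y(x,t)$ by $M^{-1}y(Rx,R^2t)$. This turns $\omega$ into $R^{-1}\omega$, $A$ into $A(R\,\cdot)$, and $g$ into $M^{-1}R^2g(M\,\cdot)$. The constant $\lambda$ and condition \eqref{H} are unchanged, and $\kappa$ will not be used. So we may assume that $M=R=1$, and Lemma \ref{lem-dens} provides densities $b_k$. In case (A) we now have $|g(s)|\leq\delta(|s|+|s|^p)$. In case (B), given any $\delta>0$ and any bounded interval, we obtain $|g(s)|\leq\delta|s|$ on that interval by taking $R_0$ small.

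\emph{Step 1: the linear equation.} Put $w=y_1-y_0$ and $a_k=\int_{Q_k}w$, so that $|a_k|\leq1$. For a finite set $\mathcal F\subset\Z^N$, define the control
\[
f(x,t)=\one_{(0,1)}(t)\sum_{k\in\mathcal F}a_kb_k(x).
\]
Let $u$ solve $\partial_tu+\mathcal Au=f$ with $u(0)=y_0$. Let $w_{\mathcal F}$ equal $w$ outside $\bigcup_{k\in\mathcal F}Q_k$ and $0$ on this union. For $\tau\geq2$, the difference $u(x,\tau)-S(\tau)y_1(x)$ equals
\[
\sum_{k\in\mathcal F}\int_0^1\!\!\int_{Q_k}\!\int_{Q_k}\big[P_{\tau-s}(x,z')-P_\tau(x,z)\big]b_k(z')w(z)\,dz'\,dz\,ds-S(\tau)w_{\mathcal F}(x).
\]
By \eqref{nash} and Young's inequality, the sum has $L^\ell$ norm at most $C\tau^{-\beta}\|w\|_\ell$. Fix $\tau$ with $C\tau^{-\beta}\leq\varepsilon/4$. Also $\|S(\tau)w_{\mathcal F}\|_X\leq C\|w_{\mathcal F}\|_2$, which tends to $0$ as $\mathcal F$ exhausts $\Z^N$. We can thus fix $\mathcal F$ so that
\begin{equation}\label{linear}
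\|u(\tau)-S(\tau)y_1\|_\ell\leq\frac\varepsilon2\|w\|_\ell\qquad(\ell=2,\infty).
\end{equation}
From now on the constants may depend on $\tau$, but not on $\mathcal F$.

\emph{Step 2: the nonlinear solution does not blow up.} Let $Z$ be given by \eqref{Z}. Let $\mu$ be the sum of the measure $|f|\,dx\,dt$ and the measure $|y_0|\,dx$ on $\{t=0\}$. By \eqref{dom} and $\|S(t)y_0\|_\infty\leq1$, there is $C_2=C_2(\tau,N,\lambda)\geq1$ such that
\begin{equation}\label{ubound}
|u|\leq C_2Z\quad\text{and}\quad|u|\leq C_2\,\Pi*\mu\qquad\text{in }\R^N\times(0,\tau].
\end{equation}
Set $W=Z^{p-1}$ in case (A) and $W=1$ in case (B), and define
\[
(\mathcal Tv)(t)=\int_0^tS(t-s)\big(Wv(s)\big)\,ds\qquad(0<t\leq\tau).
\]
Lemma \ref{lem-dens} gives $\|\Gamma*W\|_\infty\leq C$. Moreover $Z=\Pi*\mu_0$ with $\mu_0=\big(\|\Pi\|_{L^1}^{-1}+\sum_{k\in\mathcal F}b_k(x)\big)dx\,dt$. So \eqref{dom} and \eqref{3G} yield
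\begin{equation}\label{T}
\mathcal TZ\leq CZ,\qquad \mathcal T(\Pi*\mu)\leq C\,\Pi*\mu.
\end{equation}

Let $\bar g(x,s)=g(\bar s)$, where $\bar s$ is the point of $[-2C_2Z(x),2C_2Z(x)]$ nearest to $s$. Since $Z$ is bounded, $\bar g$ is globally Lipschitz in $s$. Hence \eqref{eq} with $\bar g$ in place of $g$ has a solution $y$ on $[0,\tau]$. In both cases,
\[
|\bar g(x,s)|\leq C\delta\,W(x)\min\{|s|,2C_2Z(x)\}.
\]
In case (B) this uses the bound $Z\leq C(N)$, which determines the interval on which we require $|g(s)|\leq\delta|s|$. Duhamel's formula now gives
\begin{equation}\label{duhamel}
|y-u|\leq C\delta\,\mathcal T\big(\min\{|y|,2C_2Z\}\big).
\end{equation}
For small $\delta$, \eqref{T} shows that the right-hand side is at most $C_2Z$. Thus $|y|\leq2C_2Z$. The truncation is therefore inactive, and $y$ solves \eqref{eq}.

\emph{Step 3: the final state.} By \eqref{duhamel} we have $|y-u|\leq C\delta\,\mathcal T(|u|+|y-u|)$. Iterate this inequality $n$ times, and use \eqref{ubound}, \eqref{T} and $|y-u|\leq C_2Z$. We find
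\[
|y-u|\leq C_2\sum_{j=1}^n(C\delta)^j\,\Pi*\mu+C_2(C\delta)^nZ.
\]
For small $\delta$, letting $n\to\infty$ gives $|y-u|\leq C\delta\,\Pi*\mu$. The measure $\mu$ is carried by $\{0\leq t\leq1\}$, and $\Pi(x,\tau-t)\leq(1+|x|)^{-N-3}$ for such $t$. Since $b_k$ is a density on $Q_k$ and $|a_k|\leq\int_{Q_k}|w|$, it follows that
\[
(\Pi*\mu)(x,\tau)\leq C\int_{\R^N}\frac{|y_0(z)|+|w(z)|}{(1+|x-z|)^{N+3}}\,dz.
\]
Hence $\|y(\tau)-u(\tau)\|_\ell\leq C\delta(\|y_0\|_\ell+\|y_1\|_\ell)$. If also $C\delta\leq\varepsilon/2$, this and \eqref{linear} prove \eqref{step}.
\end{proof}

The negative part uses a test function that does not see the control.

\begin{Lemma}\label{lem-test}
Let $\Lambda_p^+(\omega)+\kappa^2<D<\infty$. There are $0\leq\psi\in W^{2,1}(\R^N)$ and a measurable function $h$ such that
\[
\int\psi=1,\qquad\psi=0\text{ a.e. in }\omega,\qquad\mathcal A\psi=h\psi,\qquad\Big(\int|h|^q\psi\Big)^{1/q}\leq C_3D,
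\]
where $C_3=C_3(N,p,\lambda)$.
\end{Lemma}

\begin{proof}
Choose $0\leq\varphi\in W^{2,q}$ that vanishes a.e.\ in $\omega$, with $\|\varphi\|_q=1$ and $\|\Delta\varphi\|_q\leq D$. By Lemma \ref{lem-mazya}, the function
\[
\Phi=|\nabla^2\varphi|+|\nabla\varphi|^2/\varphi+\kappa^2\varphi
\]
satisfies $\|\Phi\|_q\leq CD$. Note that $\kappa|\nabla\varphi|\leq\Phi$. Put $\psi=\varphi^q$. The chain rule gives $|\nabla^2(\varphi+\epsilon)^q|\leq C(\varphi+\epsilon)^{q-1}\Phi$. Letting $\epsilon\to0$, with dominated convergence on bounded sets, we obtain
\[
\nabla\psi=q\varphi^{q-1}\nabla\varphi,\qquad|\nabla^2\psi|\leq C\varphi^{q-1}\Phi.
\]
As $\varphi^{q-1}\in L^p$, we have $\psi\in W^{2,1}$. Furthermore $|\mathcal A\psi|\leq C(|\nabla^2\psi|+\kappa|\nabla\psi|)\leq C\varphi^{q-1}\Phi$. Define $h=\mathcal A\psi/\psi$ where $\varphi>0$, and $h=0$ elsewhere. Then $|h|^q\psi\leq(C\Phi)^q$, which finishes the proof.
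\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
(i) Take $\tau$ and $\delta$ from Lemma \ref{lem-step} with $\varepsilon=\frac12$, and put $c=\delta/C_0$. We may assume $M:=\|y_0\|_\infty>0$. With $R^2=\delta M^{1-p}$, $K_1=0$ and $K_2=1$, condition (A) holds. Apply the lemma repeatedly with $y_1=0$. Each step divides both the $L^2$ norm and the $L^\infty$ norm of the state by at least two, so the same $M$ and $R$ serve at every step. After finitely many steps, Lemma \ref{lem-local} applies.

(ii) By Lemma \ref{lem-cap}(iv), if the constant $C$ in the statement is large, there is $D>\Lambda_p^+(\omega)+\kappa^2$ with $(M/2)^{p-1}>2C_3D$. Take $\psi$ and $h$ from Lemma \ref{lem-test}, and a ball $B$ with $\int_B\psi\geq\frac12$. Let $y$ be a solution on $[0,T]$ with $y_0=M\one_B$ and any control. Set
\[
I(t)=\int y(t)\psi,\qquad J(t)=\Big(\int|y(t)|^p\psi\Big)^{1/p}\geq I(t).
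\]
Since $y$, $g(y)$ and $f$ are bounded, the equation can be tested against functions in $W^{2,1}$, by density. As $f\psi=0$ a.e., H\"older's inequality gives
\[
I'=\int(|y|^p-hy)\psi\geq J^p-C_3DJ.
\]
Thus $I'\geq\frac12I^p$ whenever $I>(2C_3D)^{1/(p-1)}$. This condition holds at $t=0$, because $I(0)\geq M/2$, and therefore it holds throughout $[0,T]$. In particular $y(T)\neq0$. Integrating the differential inequality yields $T<2^pM^{1-p}/(p-1)$.\qed

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{sec4}

\noindent\textbf{Proof of Theorem \ref{thm2}.}
Assume (a), that is, $\Lambda_p(\omega)=+\infty$, and let $g$ be as in (b). Then $|g(s)|\leq K(|s|+|s|^p)$ for some $K$. For any $\varepsilon$ and $M$, condition (A) of Lemma \ref{lem-step} holds for all sufficiently small $R$.

Let $T>0$ and $y_0\in X$. Take $\eta$ from Lemma \ref{lem-local} for the time $T/2$, and an integer $n\geq1$ with $2^{-n}\|y_0\|_X\leq\eta$. Apply Lemma \ref{lem-step} $n$ times, with $\varepsilon=\frac12$, $y_1=0$, $M=1+\|y_0\|_\infty$, and $R$ so small that $n\tau R^2\leq T/2$. Then apply Lemma \ref{lem-local}, and keep the state at zero. This proves global null controllability in time $T$.

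Next let $y_1\in X$ and $\varepsilon\in(0,1)$. Steer $y_0$ to zero in time $T/2$, stay at zero until the time $T-\tau R^2$, and apply Lemma \ref{lem-step} once, from the state $0$. We obtain
\[
\|y(T)-y_1\|_2\leq\varepsilon\|y_1\|_2+\|S(\tau R^2)y_1-y_1\|_2.
\]
The last term tends to $0$ with $R$. Since $X$ is dense in $L^2$, this proves (b).

Clearly (b) implies (c), (d) and (e). Suppose now that (a) fails. Theorem \ref{thm1}(ii) with large $M$ shows that (c) fails. For (d) and (e), let $g(s)=-|s|^{p-1}s$. By Lemma \ref{lem-cap}(iv), we may take $D$, $\psi$ and $h$ as in Lemma \ref{lem-test}. Let $y$ be a controlled solution. Let $\bar y$ be the uncontrolled solution with the same datum, which is global by the maximum principle, and put $w=y-\bar y$. Recall that
\[
(g(a)-g(b))\operatorname{sgn}(a-b)\leq-2^{1-p}|a-b|^p.
\]
Kato's inequality therefore gives $\partial_t|w|+\mathcal A|w|\leq|f|-2^{1-p}|w|^p$ in the sense of distributions. Test this against $\psi$, approximating $\psi$ in $W^{2,1}$ by nonnegative functions in $C_c^\infty$. For $I=\int|w|\psi$ and $J=(\int|w|^p\psi)^{1/p}\geq I$, we get
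\[
I'\leq C_3DJ-2^{1-p}J^p
\]
in the sense of distributions. The right-hand side is negative when $I>M_0:=2(C_3D)^{1/(p-1)}$. Since $I$ is continuous and $I(0)=0$, we conclude that
\begin{equation}\label{barrier}
\int|y(T)-\bar y(T)|\,\psi\leq M_0
\end{equation}
for every $T>0$, every datum and every control.

If $y_0=0$, then $\bar y=0$. By \eqref{barrier} and Fatou's lemma, every $L^2$ limit $v$ of attainable states satisfies $\int|v|\psi\leq M_0$. So (e) fails. Finally, choose $y_0\in X$ with $\int|y_0|\psi>M_0$. For small $T$ we have $\int|\bar y(T)|\psi>M_0$, and \eqref{barrier} rules out $y(T)=0$. So (d) fails.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}.}
If \eqref{H} holds, we repeat the proof that (a) implies (b), using condition (B) of Lemma \ref{lem-step} in place of (A).

Suppose that \eqref{H} fails. After multiplication by a cutoff function, we find a ball $B$ for which the closed subspace
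\[
\mathcal V=\{v\in H_0^1(B):v=0\text{ a.e. in }\omega\cap B\}
\]
is nontrivial. Let $u$ be the minimizer of $\frac12\int A\nabla v\cdot\nabla v-\int v$ over $\mathcal V$, extended by zero. It satisfies
\begin{equation}\label{torsion}
\int A\nabla u\cdot\nabla v=\int v\qquad(v\in\mathcal V).
\end{equation}
Since $\mathcal V$ is stable under $v\mapsto|v|$, we have $u\geq0$ and $u\neq0$. Let $U\in H_0^1(B)$ solve $\mathcal AU=1$; this function is nonnegative and bounded. Testing both equations with $(u-U)_+\in\mathcal V$ gives $u\leq U$. So $u$ is bounded.

For $v\in H^1(\R^N)\cap L^\infty(\R^N)$ we have $uv\in\mathcal V$, and \eqref{torsion} yields
\[
\int A\nabla(u^2)\cdot\nabla v=2\int\big(u-A\nabla u\cdot\nabla u\big)v.
\]
Put $\psi=u^2/\int u^2$. Since $\nabla u=0$ a.e.\ on $\{u=0\}$, this identity can be written as $\int A\nabla\psi\cdot\nabla v=\int h\psi v$, with $\int|h|\psi<\infty$.

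Choose numbers $k_j>0$ with $\int_{\{|h|>k_j\}}|h|\psi\leq2^{-j}$ for $j\geq1$. Then choose a smooth $g$ with $g(0)=0$ and $g(s)\geq s^2$, such that
\[
g(s)\geq s^2+k_j|s|\qquad\text{for }j\leq|s|\leq j+1,\ j\geq1.
\]
Considering the cases $|s|<1$ and $j\leq|s|<j+1$ separately, we see that for all $s\in\R$,
\[
g(s)-hs\geq s^2-|h|-\sum_{j\geq1}(j+1)|h|\one_{\{|h|>k_j\}}.
\]
Hence, for any controlled solution, the function $I(t)=\int y(t)\psi$ satisfies
\[
I'=\int(g(y)-hy)\psi\geq I^2-C_4,\qquad C_4=\int|h|\psi+\sum_{j\geq1}(j+1)2^{-j}.
\]
If $y_0=M\one_B$ with $M>\sqrt{2C_4}$, then $I(0)=M$ and $I'\geq\frac12I^2$. So no solution exists on $[0,2/M]$. Since $M$ is arbitrarily large, the theorem follows.\qed

\section{Proof of Corollary \ref{cor}}\label{sec5}
Taking in \eqref{Lambda} a bump function supported in a hole, we get, for every $p$,
\begin{equation}\label{inradius}
\Lambda_p(\omega)\leq CL(\omega)^{-2}.
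\end{equation}

(i) When $p(N-2)<N$ we have $G\in L^p$, so $\|G*b\|_p\leq\|G\|_p$ for every density $b$. If $R>2L(\omega)$, every cube of side $R$ meets $\omega$ in a set of positive measure. Lemma \ref{lem-cap}(iii) and \eqref{scaling} give $\Lambda_p(\omega)\geq cR^{-2}$. Together with \eqref{inradius}, this proves (i).

(ii) The largest distance from a point of $\R^N$ to the lattice of centers in \eqref{DZset} is $r+\sigma/2$. Hence $L(\omega^\sigma)\geq\sigma/2$, and every cube of side $3\sigma$ contains a ball of radius $\sigma/2$ lying in $\omega^\sigma$. Apply Lemma \ref{lem-cap}(iii) to $(3\sigma)^{-1}\omega^\sigma$, with the uniform densities on these balls. With \eqref{scaling} and \eqref{inradius}, this gives $\Lambda_p(\omega^\sigma)\asymp\sigma^{-2}$. Now use Theorem \ref{thm1}.

(iii) By Theorem \ref{thm1}, it suffices to prove
\begin{equation}\label{balls}
\Lambda_p(\omega_r)\asymp1/m_p(r).
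\end{equation}
For $p(N-2)<N$ this follows from (i). So let $p(N-2)\geq N$. If $b$ is the uniform density on $B_r(0)$, then $G*b\leq C(r+|x|)^{2-N}e^{-|x|/2}$. Thus $\|G*b\|_p\leq Cm_p(r)$, and Lemma \ref{lem-cap}(iii) gives the lower bound.

For the upper bound, let $H$ be the cutoff function from the proof of Lemma \ref{lem-cap}, and set
\[
\zeta_r(x)=H\Big(\frac{|x|}{2r}\Big)\quad\text{if }p(N-2)>N,\qquad
\zeta_r(x)=1-H\Big(\frac{\log|x|}{\log r}\Big)\quad\text{if }p(N-2)=N.
\]
Then $0\leq\zeta_r\leq1$, $\zeta_r=1$ on $B_r(0)$, and $\zeta_r$ is supported in $B_{1/4}(0)$. In the first case, $|\nabla^2\zeta_r|\leq Cr^{-2}\one_{B_{2r}(0)}$. In the second case, $2q=N$ and $|\nabla^2\zeta_r|\leq C|x|^{-2}|\log r|^{-1}\one_{\{r\leq|x|\leq\sqrt r\}}$. In both cases, integration and Poincar\'e's inequality give
\begin{equation}\label{zeta}
\|\zeta_r\|_{W^{2,q}}\leq C/m_p(r).
\end{equation}
Fix $\chi\in C_c^\infty(\R^N;[0,1])$ with $\chi=1$ on $Q_0$, and put $\varphi_n(x)=\chi(x/n)\big(1-\sum_k\zeta_r(x-k)\big)$. This function vanishes on $\omega_r$. For large $n$,
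\[
\|\varphi_n\|_q\geq cn^{N/q},\qquad\|\Delta\varphi_n\|_q\leq Cn^{N/q}\big(1/m_p(r)+1/n\big).
\]
Letting $n\to\infty$ proves \eqref{balls}.

(iv) Take $\omega=U\times\R^{N-1}$, where $U\subset\R$ is open, dense, periodic and of small density. A function in $H^1(\R^N)$ has a representative that is continuous on almost every line parallel to the first axis. If it vanishes a.e.\ in $\omega$, it is therefore zero.

(v) For $j\geq j_0$, with $j_0$ large, define $r_j\in(0,1/16)$ by $m_{p_*}(r_j)=j^24^j$. The set
\[
\omega=\bigcup_{j\geq j_0}2^{-j}\omega_{r_j}
\]
is open, dense and periodic, and hence thick. If $p<p_*$, there is $\theta<1$ such that $m_p(r)=O(m_{p_*}(r)^\theta)$ as $r\to0$. By \eqref{scaling} and \eqref{balls},
\[
\Lambda_p(\omega)\geq4^j\Lambda_p(\omega_{r_j})\geq c\,4^j/m_p(r_j)\longrightarrow+\infty.
\]
So statement (a) of Theorem \ref{thm2} holds for $p<p_*$.

For $p=p_*$, consider
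\[
v(x)=\chi(x)\sum_{j\geq j_0}\sum_{k\in\Z^N}\zeta_{r_j}(2^jx-k).
\]
Then $v\geq0$, and $v\geq1$ on $\omega\cap Q_0$. By \eqref{zeta},
\[
\|v\|_{W^{2,q}}\leq C\sum_{j\geq j_0}\frac{4^j}{m_{p_*}(r_j)}=C\sum_{j\geq j_0}j^{-2},
\]
which is at most $\varepsilon_0$ for large $j_0$. Lemma \ref{lem-cap}(i) gives $\Lambda_{p_*}(\omega)<\infty$. By Theorem \ref{thm1}(ii), equation \eqref{eq} with $g(s)=|s|^{p_*}$ is not globally null controllable. Hence statement (b) of Theorem \ref{thm2} fails for every $p\geq p_*$.\qed

\begin{thebibliography}{99}
\bibitem{AH} D. R. Adams and L. I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, Berlin, 1996.
\bibitem{AP} D. R. Adams and M. Pierre, Capacitary strong type estimates in semilinear problems, \emph{Ann. Inst. Fourier} 41 (1991), 117--135.
\bibitem{AT} S. Ani\c{t}a and D. Tataru, Null controllability for the dissipative semilinear heat equation, \emph{Appl. Math. Optim.} 46 (2002), 97--105.
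\bibitem{Aronson} D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, \emph{Bull. Amer. Math. Soc.} 73 (1967), 890--896.
\bibitem{AzT} A. Azouani and E. S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm, \emph{Evol. Equ. Control Theory} 3 (2014), 579--594.
\bibitem{BP1} P. Baras and M. Pierre, Singularit\'es \'eliminables pour des \'equations semi-lin\'eaires, \emph{Ann. Inst. Fourier} 34 (1984), 185--206.
\bibitem{BP2} P. Baras and M. Pierre, Crit\`ere d'existence de solutions positives pour des \'equations semi-lin\'eaires non monotones, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 2 (1985), 185--212.
\bibitem{BM} N. Burq and I. Moyano, Propagation of smallness and spectral estimates, arXiv:2109.06654.
\bibitem{CEM} S.-E. Chorfi, F. Et-Tahri and L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.
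\bibitem{DYZ} Y. Duan, H. Yu and C. Zhang, Quantitative unique continuation and observability on an equidistributed set for the diffusion equation in $\R^N$, preprint, 2021.
\bibitem{DZ} Y. Duan and C. Zhang, A sharper observability for diffusion equations in $\R^N$, arXiv preprint, 2024.
\bibitem{EV} M. Egidi and I. Veseli\'c, Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost, \emph{Arch. Math.} 111 (2018), 85--99.
\bibitem{FCZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{Henry} J. Henry, \emph{\'Etude de la contr\^olabilit\'e de certaines \'equations paraboliques non lin\'eaires}, Th\`ese d'\'Etat, Universit\'e Paris VI, 1978.
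\bibitem{KV} N. J. Kalton and I. E. Verbitsky, Nonlinear equations and weighted norm inequalities, \emph{Trans. Amer. Math. Soc.} 351 (1999), 3441--3497.
\bibitem{Kaplan} S. Kaplan, On the growth of solutions of quasi-linear parabolic equations, \emph{Comm. Pure Appl. Math.} 16 (1963), 305--330.
\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier, arXiv:2612.28706.
\bibitem{LBM} K. Le Balc'h and J. Martin, Quantitative propagation of smallness and spectral estimates for the Schr\"odinger operator, arXiv:2403.15299.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.
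\bibitem{MS} V. Maz'ya and M. Shubin, Can one see the fundamental frequency of a drum?, \emph{Lett. Math. Phys.} 74 (2005), 135--151.
\bibitem{NTTV} I. Naki\'c, M. T\"aufer, M. Tautenhahn and I. Veseli\'c, Sharp estimates and homogenization of the control cost of the heat equation on large domains, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), Paper No. 54.
\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, \emph{Amer. J. Math.} 80 (1958), 931--954.
\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang and Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, \emph{J. Math. Pures Appl.} 126 (2019), 144--194.
\end{thebibliography}

\end{document}
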